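# Uncomputability of the Maximum Stable Delay of Switched Affine Systems under Delayed Event Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the maximum stable delay of a two-mode hybrid automaton can be computed outside the plane. We consider rational affine modes that contract in a common quadratic norm, and systems that are stable without delay, sliding motions being admitted. We exhibit one such pair of modes, in a fixed large dimension, for which the finite maximum stable delays obtained with rational switching hyperplanes are *exactly* the positive left-computably-enumerable numbers. Each of these values is attained by a system that has no closed orbit for any delay. We also show that no algorithm distinguishes an infinite maximum stable delay from one smaller than 1. With a piecewise polynomial guard, this last result already holds in dimension four. The constructions use trajectories that touch the switching surface tangentially. On the positive side, closed orbits determine the maximum stable delay of such contractive systems in every dimension, in the limit of a vanishing tolerance on the guard.

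## I. Introduction

A simulator, or a digital controller, notices that a hybrid system has reached a switching surface only after some time. The *Maximum Stable Delay* (MSD) is the supremum of the detection delays under which the system remains asymptotically stable. Legat et al. [1] proved that, for a class of planar two-mode systems, the MSD is the smallest delay that creates a closed orbit. They deduced a method that computes it to arbitrary accuracy, and left open the estimation of the MSD in higher dimension.

**Contributions.** We determine which numbers can be an MSD, and show that no general algorithm for it exists. Our results concern two affine modes that contract in a common quadratic norm, with a globally stable equilibrium away from the switching surface (Section III).

1. For one fixed pair of rational modes, the finite MSDs obtained with rational switching hyperplanes are exactly the positive suprema of computable sequences of rationals. Each is attained without any closed orbit (Theorem 1). In particular, the MSD of a single rational system can be an uncomputable number.
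2. No algorithm decides whether the MSD is infinite or smaller than 1, even when stability for delays up to $1/2$ is guaranteed. This holds in dimension 4 with a piecewise polynomial guard, in dimension 90 with a polynomial guard, and in a fixed large dimension with a hyperplane (Theorem 2).
3. In every dimension, the smallest delay that creates a closed orbit when the guard has a tolerance $\eta$ increases to the MSD as $\eta\to0$. For rational systems, lower bounds converging to the MSD can be computed (Propositions 1 and 2).

The systems built for the first two results have tangential events. We make no claim about computability when all events are transversal.

**Related Work.** Lyapunov methods that bound admissible delays are developed in [2], [3]. The approach of [1] is modelled on the joint spectral radius, which can be approximated from both sides [4], although its exact comparison with 1 is undecidable [5]; see [6] for continuous time. For linear systems under arbitrary switching, periodic signals determine stability up to dimension three [7], but not beyond [8]. Theorem 2 shows that the MSD, unlike the joint spectral radius, cannot even be approximated.

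Stability is NP-hard for two-mode discrete-time systems [9]. It is undecidable for saturated linear systems [10], rectangular hybrid automata [11] and polynomial vector fields [12]. Those results concern the unperturbed system, which here is known to be stable. Moreover, noise on the state tends to destroy such simulations of machines [13], [14]. Our main task is therefore to keep a computation exact although every transition may be late by an arbitrary amount.

We borrow several tools. Stacks are encoded by real numbers as in [15], and Hooper's theorem [16] is used as in [10]. Restarting a computation at all scales is Hooper's idea. We implement it with the minimal machine of [17] and a history stack in the manner of [18]. The passage to a hyperplane is a Carleman linearization [19]. The form of Theorem 1 is inspired by [20].

## II. Motivating Example: A Ring-Shaped Guard

Consider a state $(w,z)\in\mathbb C\times\mathbb R$ and the modes

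$$\text{1: }\ \dot w=(-2+\mathrm i)w,\quad \dot z=-z,\qquad\quad \text{2: }\ \dot w=(1+\mathrm i)w,\quad \dot z=1-z .$$

Mode 2 may be entered when $-(|w|^2-1)^2-(z-3/7)^2\ge0$, that is, on a circle. The state then leaves the circle at once, and mode 1 resumes after a delay $h$. No convex combination of the modes is tangent to the circle.

Suppose that the state is back on the circle after a further time $t$. Then $h=2t$, and $\theta=e^{-t}$ satisfies

$$4\theta^3-7\theta+3=(\theta-1)(2\theta-1)(2\theta+3)=0 .$$

Hence $h=\ln4$ and $t=\ln2$. With any other delay the trajectory converges to the origin, so the MSD is $\ln 4$. Each return rotates the circle by $\ln8$. This is not a rational multiple of $\pi$, because $e^\pi$ is transcendental. Thus no delay creates a closed orbit.

In this example, the trajectories that fail to converge are forced to iterate a map exactly. The **research question** is how complicated that map can be, and what this implies for the MSD.

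## III. Problem Formulation

**Definition 1 (Bi-modal hybrid automaton).** A BMHA $\mathcal S=(f_1,f_2,g)$ on $\mathbb R^n$ consists of two vector fields and a $C^1$ guard function. The domains of the modes are $\{g\le0\}$ and $\{g\ge0\}$.

It is *contractive* if $f_q(x)=A_qx+a_q$, some $P\succ0$ satisfies $A_q^\top P+PA_q\prec0$ for $q=1,2$, and the equilibrium $x^*$ of mode 1 satisfies $g(x^*)<0$. It is *rational* if moreover $A_q,a_q$ are rational and $g$ is *piecewise polynomial*, meaning built from rational polynomials by sums, products and the operation $h\mapsto\min(h,0)^2$.

**Definition 2 (Delayed trajectories).** Let $H\ge0$ be a delay and $\eta\ge0$ a tolerance. A trajectory of $\mathcal S_{H,\eta}$ is a pair $(x,u)$, with $u$ measurable and $[0,1]$-valued, such that

$$\dot x=(1-u)f_1(x)+uf_2(x)\tag{1}$$

and the following rule holds. On every bounded open time interval where $g(x)<-\eta$, the signal $u$ is almost everywhere the indicator function of an initial subinterval, possibly empty, of length at most $H$. The same holds for $1-u$ where $g(x)>\eta$. If the trajectory has an initial time at which $|g(x)|>\eta$, it starts in the mode whose domain contains the state. We write $\mathcal S_H=\mathcal S_{H,0}$.

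A trajectory is *ordinary* if $u$ is piecewise constant with values in $\{0,1\}$. Ordinary trajectories of $\mathcal S_H$ formalize the delayed transitions of [1]. The others add sliding along the switching surface.

Since the domains are closed, a contact with the surface counts as an event and restarts the delay. This agrees with a simulator that integrates exactly over steps of length at most $H$, and after each step selects a mode whose domain contains the state.

We say that $\mathcal S_{H,\eta}$ is *globally asymptotically stable* (GAS) if $x^*$ is Lyapunov stable and attracts all trajectories defined on $[0,\infty)$. For a contractive system with $\eta<-g(x^*)$, Lyapunov stability is automatic. Increasing $H$ or $\eta$ only adds trajectories.

**Problem 1.** Given a rational contractive BMHA such that $\mathcal S_0$ is GAS, find the MSD

$$\sigma(\mathcal S)=\sup\{H\ge0\mid \mathcal S_H\text{ is GAS}\}.$$

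**Definition 3.** A real number is *left-computably-enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals.

Such a number need not be computable. An example is $\sum 2^{-k}$, the sum being over the indices $k$ of the halting Turing machines.

## IV. Orbit and stability

We start with what remains true of the planar theory.

**Definition 4.** A *closed orbit* is an ordinary periodic trajectory with nonconstant state. We denote by $\hat\sigma_\eta(\mathcal S)$ the infimum of the $H$ for which $\mathcal S_{H,\eta}$ has a closed orbit. A trajectory is *persistent* if it is defined and bounded on $\mathbb R$, and $g(x(t))\ge-\eta$ for arbitrarily large $t$.

**Lemma 1.** *Let $\mathcal S$ be contractive. For every signal $u$ on $\mathbb R$, equation (1) has exactly one bounded solution $x_u$. For $\eta<-g(x^*)$, the system $\mathcal S_{H,\eta}$ fails to be GAS if and only if it has a persistent trajectory, and every closed orbit is persistent. The pairs $(H,\eta)$ for which it is GAS form a relatively open subset of $[0,\infty)\times[0,-g(x^*))$.*

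**Proposition 1.** *If $\mathcal S$ is contractive and $\mathcal S_0$ is GAS, then $\hat\sigma_\eta(\mathcal S)$ increases to $\sigma(\mathcal S)$ as $\eta$ decreases to $0$.*

**Proposition 2.** *Given a system as in Problem 1, an algorithm can list all rational $H$ for which $\mathcal S_H$ is GAS. Consequently, $\sigma(\mathcal S)$ is either infinite, or positive and left-c.e.*

The rest of this section shows that there is no other restriction on the MSD. We use the following contractive modes on $\mathbb R^d$, $d\ge4$, where $\mathbf 1=(1,\dots,1)$:

$$f_1(x)=-\operatorname{diag}(1,2,\dots,d)\,x,\qquad f_2(x)=\mathbf 1-x.\tag{2}$$

The flow of mode 1 is $D(e^{-t})$, where $D(\theta)=\operatorname{diag}(\theta,\dots,\theta^d)$. We write $D=D(1/2)$.

Fix a rational $\rho>1$, and define $p'_i=(\rho-1)/(\rho-2^{-i})$ and $p=Dp'$. Mode 2 takes $p$ to $p'$ in time $\ln\rho$, and mode 1 takes $p'$ back to $p$ in time $\ln 2$. With $\chi(t)=\prod_{i=0}^d(t-2^{-i})$ and the convention $x_0=1$, let

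$$b_j(x)=\frac{\chi(\rho)}{(\rho-1)\rho^{j}}\sum_{i=0}^d\frac{2^{-i(j-1)}x_i}{\chi'(2^{-i})},\qquad j=0,\dots,d.\tag{3}$$

We write $b=(b_1,\dots,b_d)$, and $c(z)\in\mathbb R^d$ for the derivative of $b$ along $f_1$ at $z$. The next lemma says that, in these coordinates, the system is a shift register.

**Lemma 2.**

1. *Formula (3) is a linear bijection of $(x_0,\dots,x_d)$, and $b_j(p)=1$ for all $j$. The map $b$ is an affine bijection with $b(\mathbf 1)=0$, so $\dot b=-b$ in mode 2.*
2. *$b_{j-1}(Dx)=\rho\, b_j(x)$ for $1\le j\le d$.*
3. *Consecutive entries of $c(z)$ are distinct for $z=p$, for $z=p'$, and for all but finitely many $z\in[p,p']$. If $d=4$ and $z\in\{p,p'\}$, all entries are distinct, and the first and third are both larger, or both smaller, than the other two.*
4. *If $\theta\in[0,1)$ and both $y$ and $D(\theta)y$ lie on the segment $[p,\mathbf 1]$, then $y=p'$ and $\theta=1/2$.*

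Let $\varepsilon>0$ be small, and let $\beta=(\beta_k)_{k\ge0}$ be a sequence in $[-6,6]$. By Lemma 2(1), there are unique points $x^k=p+O(\varepsilon)$ and numbers $\mu_k=1+O(\varepsilon)$ with

$$b_j(x^k)=\mu_k(1+\varepsilon\beta_{k+j}),\qquad j=0,\dots,d.\tag{4}$$

By Lemma 2(2), mode 2 takes $x^k$ to $D^{-1}x^{k+1}$ in time $\ln(\rho\mu_k/\mu_{k+1})$. We call this arc the $k$-th *pulse*. Mode 1 then leads to $x^{k+1}$ in time $\ln 2$. The concatenation of these arcs is the *motion of $\beta$*. We want a guard that lets only selected motions survive.

**Definition 5 (Code).** A *code* is a compact set $\Omega\subset[-6,6]^d$. A sequence is *admissible* if any $d$ consecutive terms form a point of $\Omega$. With $\Omega^+$ the set of admissible sequences of length $d+1$, let

$$C=\{\mathbf 1\}\cup\{x\mid b(x)\in\mathbb R(\mathbf 1+\varepsilon\Omega)\},\qquad W=\{x\mid (b_0,\dots,b_d)(x)\in\mathbb R(\mathbf 1+\varepsilon\Omega^+)\}.$$

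Let $F\subset[p,p']$ be a finite set containing $p$ and $p'$. The code is *$K$-transversal over $F$* if, for each $z\in F$, the space $\Pi_z=\operatorname{span}(\mathbf 1,c(z))$ is a plane and

$$|\omega-\omega'|\le K\operatorname{dist}(\omega-\omega',\Pi_z)\qquad\text{for all }\omega,\omega'\in\Omega .$$

Note that $C$ is invariant under mode 2, that $W\subset C\cap DC$, and that $W$ is within $O(\varepsilon)$ of $p$. The following lemma is the heart of the construction: whatever the delays, the register makes no error on a trajectory that survives.

**Lemma 3.** *Given $d,\rho,F,K$, there exist $\delta,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\Omega$ be $K$-transversal over $F$. Let $g\le0$ have zero set $Z=W\cup Z'$, where $Z'\subset C$ is within $\delta$ of $F\setminus\{p\}$. Then $g(0)<0$. Moreover, for the modes (2) and any $H$, every persistent trajectory of $\mathcal S_H$ eventually coincides with the motion of an admissible sequence.*

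*For fixed $d$, $\rho$ and $F=\{p,p'\}$, a suitable $\varepsilon_0$ can be computed from $K$.*

Conversely, the motion of an admissible sequence starts each pulse in $Z$. It is therefore a trajectory of $\mathcal S_H$ exactly when no pulse stays outside $Z$ for an uninterrupted time longer than $H$. It is then ordinary, and does not converge.

We now describe the computations that the codes will carry.

**Definition 6 (Cube automaton).** A *cube automaton* of dimension $m$ is a finite directed graph in which some vertices are marked as outputs. Each edge $e$ carries a map $T_e(v)=(\lambda_iv_i+\nu_i)_{i\le m}$ with rational coefficients and $\lambda_i>0$.

A *run* is a sequence of configurations $(s_k,v^k)$, with $v^k\in[0,1]^m$, such that some edge $e_k$ from $s_k$ to $s_{k+1}$ has $T_{e_k}(v^k)=v^{k+1}$. The *cost* of $(s,v)$ is $v_1$ if $s$ is an output, and $0$ otherwise.

**Lemma 4.** *The cube automata of dimension 2 that have an infinite run do not form a computably enumerable set. Moreover, there is a single graph with marked outputs such that, among the automata of dimension 5 on this graph:*

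1. *those that have an infinite run do not form a computably enumerable set;*
2. *for every left-c.e. $\gamma\in(0,1)$, there is one in which some infinite run has all costs at most $\gamma$, while every infinite run has supremum of costs at least $\gamma$ and visits infinitely many configurations.*

We give two codes. The first keeps the dimension small.

**Lemma 5.** *Let $d=4$ and $\rho=2$. From a cube automaton of dimension 2, one can compute a number $K$ and a code $\Omega$ that is $K$-transversal over $\{p,p'\}$. This code is a finite union of rational polytopes. It has an infinite admissible sequence if and only if the automaton has an infinite run.*

The second code is algebraic. Name the vertices of an automaton of dimension 5 by distinct rationals in $[0,1]$. A *block* for the configuration $(s,v)$ is a word of length 18 of the form

$$(w,\ 0,\ 5+\operatorname{cost}(s,v),\ s,\ v,\ \tilde w),\qquad w_i^2=\tilde w_i^2=v_i(1-v_i).\tag{5}$$

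We call its seventh entry the *spike*. All other entries lie in $[-1,1]$. A sequence *encodes* a run if it lists blocks for the successive configurations, each followed by 54 zeros.

**Lemma 6.** *Let $d=90$. Every cube automaton of dimension 5 has a code $\Omega$ with the following properties.*

1. *A sequence that encodes an infinite run is admissible. Every infinite admissible sequence has a tail that encodes an infinite run.*
2. *If consecutive entries of $c(z)$ are distinct for all $z\in F$, then $\Omega$ is $K$-transversal over $F$, with $K$ independent of the automaton.*
3. *For rational $\varepsilon$, one can compute a rational polynomial $Q\ge0$, whose degree is bounded in terms of the graph only, such that*
$$C=\{Q(b)=0\},\qquad W=\{Q(b_0,\dots,b_{d-1})+Q(b)=0\}.$$

Finally, contraction allows us to flatten the switching surface without creating new persistent trajectories.

**Lemma 7.** *For all $d$ and $N$, there are two rational affine modes with the following property. Let $\mathcal S$ have the modes (2) and a rational polynomial guard of degree at most $N$ with $g(0)<0$. One can compute a rational affine guard for the new modes, giving a contractive BMHA $\mathcal S'$, such that for every $H$ the persistent trajectories of $\mathcal S_H$ and $\mathcal S'_H$ have the same signals $u$. The same holds for closed orbits.*

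**Theorem 1.** *There exist $n$ and two rational affine modes on $\mathbb R^n$ with the following property. Consider the contractive BMHA with these modes and a rational switching hyperplane, for which $\mathcal S_0$ is GAS. A real number is the MSD of such a system if and only if it is positive and left-c.e. Each of these numbers is the MSD of such a system that has no closed orbit for any delay.*

*Proof.* Necessity is Proposition 2. Let $\alpha>0$ be left-c.e., and take $d=90$.

Choose rationals $\rho\in(e^\alpha,e^{3\alpha/2})$ and $a\in(e^\alpha/\rho,1)$. Define $z_1,z_2$ by $b(z_1)=a\mathbf 1$ and $b(z_2)=ae^{-\alpha}\mathbf 1$. These points lie strictly between $p$ and $p'$, since $b(p')=\mathbf 1/\rho$. By Lemma 2(3), we can choose $a$ so that Lemma 6(2) applies to $F=\{p,z_1,z_2,p'\}$. The constants $\delta,\varepsilon_0$ of Lemma 3, and all $O(\varepsilon)$ terms below, are then independent of the automaton.

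Fix a sufficiently small rational $\varepsilon$. Choose a rational $a'$ such that the number $\gamma$ defined by

$$e^\alpha a'/a=1+\varepsilon(5+\gamma)$$

lies in $(0,1)$. This number is left-c.e. Take the automaton of Lemma 4(2), its polynomial $Q$, and the guard

$$g=-\big(Q(b_0,\dots,b_{d-1})+Q(b)\big)\big(Q(b)+(b_1-a)^2(b_2-a')^2\big).\tag{6}$$

Its zero set is $W\cup Z'$, where $Z'=C\cap(\{b_1=a\}\cup\{b_2=a'\})$. The set $Z'$ is within $O(\varepsilon)$ of $\{z_1,z_2\}$, so Lemma 3 applies.

Consider the motion of a sequence $\beta$ that encodes a run. Along the $k$-th pulse, $b=e^{-t}b(x^k)$. Hence the pulse meets $W$ only within $O(\varepsilon)$ of its start, and meets $Z'$ exactly twice. By (4), the time between these two contacts is

$$h_k=\ln\frac a{a'}+\ln\frac{1+\varepsilon\beta_{k+2}}{1+\varepsilon\beta_{k+1}} .$$

The parts of the pulse before and after them each last less than $\alpha/2+O(\varepsilon)<\alpha$.

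If $\beta_{k+2}$ is not a spike, the last quotient is at most $(1+\varepsilon)/(1-\varepsilon)<1+5\varepsilon$, so $h_k<\alpha$. If it is the spike of a configuration of cost $\kappa$, then $\beta_{k+1}=0$ and

$$h_k=\alpha+\ln\frac{1+\varepsilon(5+\kappa)}{1+\varepsilon(5+\gamma)} .$$

The run with costs at most $\gamma$ thus gives a nonconverging trajectory of $\mathcal S_\alpha$. Conversely, by Lemmas 3 and 6(1), a persistent trajectory of $\mathcal S_H$ eventually encodes an infinite run. The supremum of its costs is at least $\gamma$, so $H\ge\alpha$. By Lemma 1, $\mathcal S_H$ is GAS if and only if $H<\alpha$.

A closed orbit would be persistent, and would have finitely many points $x^k$. Each $x^k$ determines $\beta_k,\dots,\beta_{k+d}$, because more than half of these terms vanish. The encoded run would then visit finitely many configurations, contrary to Lemma 4(2).

The degree of (6) is bounded independently of $\alpha$, so Lemma 7 concludes the proof. ∎

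## V. Results

This section draws the consequences for algorithms that attempt to solve Problem 1.

**Theorem 2.** *Consider the rational contractive BMHA in any one of the following classes:*

1. *the modes (2) in dimension 4, with a piecewise polynomial guard;*
2. *the modes (2) in dimension 90, with a polynomial guard;*
3. *the modes of Theorem 1, with a switching hyperplane.*

*Suppose that $\mathcal S_{1/2}$ is known to be GAS, and that either $\sigma(\mathcal S)=\infty$ or $\sigma(\mathcal S)<1$. No algorithm decides which case holds. Furthermore, no algorithm halts exactly in the second case.*

*Proof.* Take $\rho=2$ and $F=\{p,p'\}$. Given an automaton from Lemma 4, we compute a code, a sufficiently small rational $\varepsilon\le\varepsilon_0$, and a guard $g\le0$ with zero set $W$.

For class 1, use Lemma 5. The set $W$ is a projective image of $\Omega^+$, hence a finite union of rational polytopes $\{x\mid h_{ij}(x)\ge0\text{ for all }j\}$. Take $g=-\prod_i\sum_j\min(h_{ij},0)^2$.

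For class 2, use Lemma 6 and take $g=-Q(b_0,\dots,b_{d-1})-Q(b)$. For class 3, apply Lemma 7 to this guard.

If the automaton has no infinite run, Lemmas 1 and 3 give $\sigma(\mathcal S)=\infty$. Otherwise, an infinite admissible sequence exists. In the motion of any such sequence, each pulse lasts $\ln2+O(\varepsilon)$ and meets $W$ only within $O(\varepsilon)$ of its start. Hence $1/2<\sigma(\mathcal S)<1$. Lemma 4 now gives both claims. ∎

**Corollary 1.** *In each class of Theorem 2, an algorithm that only certifies valid upper bounds on the MSD fails to certify any finite bound for some system with $\sigma(\mathcal S)<1$. Moreover, class 3 contains a system with finite MSD for which no computable sequence of valid upper bounds converges to the MSD.*

*Proof.* The first claim follows from the last assertion of Theorem 2. For the second, apply Theorem 1 to an uncomputable positive left-c.e. number. Converging upper bounds would make it computable. ∎

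**Remark 1.** In our constructions, stability is proved with sliding admitted, while instability is witnessed by ordinary trajectories. These can be produced by the simulator of Section III. The MSDs of the constructed systems are therefore unchanged if sliding is excluded. Admitting sliding is needed for Lemma 1 and Propositions 1 and 2 in their general form, and hence for the "only if" part of Theorem 1.

## VI. Conclusion

We have studied how far the closed-orbit method for delayed event detection extends beyond the plane. For contractive affine modes, it survives as a limit over vanishing guard tolerances, and for rational systems every safe delay can eventually be certified. The opposite direction fails: an MSD can be any positive left-c.e. number, and no algorithm can certify all finite MSDs as finite.

Our examples rely on exact tangencies. Whether the MSD is computable when all events are transversal remains open, as does its computability in dimension three.

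## Appendix: Proofs

**Proof of Lemma 1.** We use the norm defined by $P$. Two solutions of (1) with the same signal approach each other at an exponential rate $\lambda>0$ that does not depend on the signal. Some closed ball $\mathcal B$ centred at $x^*$ is forward invariant and absorbs all solutions. The solutions started at $x^*$ at times tending to $-\infty$ therefore converge to a solution $x_u$ in $\mathcal B$, which is the only bounded one.

Take a ball centred at $x^*$ on which $g<-\eta$, and a time $T_0>0$ in which mode 1 sends $\mathcal B$ into it. Put $T=H+T_0$. A trajectory in $\mathcal B$ with $g<-\eta$ on a closed interval of length $T$ remains in mode 1 afterwards, and converges. Hence:

(∗) a nonconverging trajectory in $\mathcal B$ meets $\{g\ge-\eta\}$ in every closed interval of length $T$.

In particular, closed orbits are persistent.

Let $(H_k,\eta_k)\to(H,\eta)$, and suppose that each $\mathcal S_{H_k,\eta_k}$ has a nonconverging trajectory. Shift the $k$-th one in time so that it lies in $\mathcal B$ on $[-k,\infty)$. Along a subsequence, the states converge locally uniformly and the signals converge weak-$*$ to a solution $(x,u)$ of (1).

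If $g(x)<-\eta$ on a compact interval, the $k$-th trajectory satisfies $g<-\eta_k$ there for large $k$. So $u$ is, on that interval, the indicator of an initial subinterval of length at most $H$. Exhausting open intervals by compact ones, and arguing likewise for $g>\eta$, shows that $(x,u)$ is a trajectory of $\mathcal S_{H,\eta}$. Property (∗) holds with a common $T$ and passes to the limit, so this trajectory is persistent.

Conversely, a persistent trajectory does not converge to $x^*$. It can be started at a time when $|g|\le\eta$. If there is no such time, then $g>\eta$ and $u=1$ throughout, and it can be started at any time. A constant sequence $(H_k,\eta_k)$ now gives the equivalence, and a general sequence gives the openness. ∎

**Proof of Proposition 1.** Since $\mathcal S_0$ is GAS, $g$ is negative at the equilibria of both modes. Let $\eta>0$ be so small that $g<-\eta$ at both.

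Suppose that $\mathcal S_H$ has a persistent trajectory $(x,u)$. It meets $\{g=0\}$ at arbitrarily large times, since otherwise it would tend to the equilibrium of mode 2 from within $\{g>0\}$. Given $\delta>0$, choose two such times with $t_1\ge t_0+1$ and $|x(t_1)-x(t_0)|\le\delta$.

Only finitely many of the maximal subintervals of $[t_0,t_1]$ on which $g\ne0$ reach $|g|\ge\eta/2$. Keep $u$ on those. Elsewhere, replace $u$ by a piecewise constant $\{0,1\}$-valued signal, so close in the weak-$*$ sense that the solution from $x(t_0)$ moves by at most $\delta$.

Extend the new signal periodically. Its period map contracts by a factor at most $e^{-\lambda}$. Its periodic solution $\tilde x$ is therefore within $\delta+2\delta/(1-e^{-\lambda})$ of $x$ on $[t_0,t_1]$. For small $\delta$, we get $|g(\tilde x)-g(x)|<\eta/2$ there.

Every interval on which $|g(\tilde x)|>\eta$ then lies, modulo the period, in an interval where $u$ was kept, and $g(x)$ has the same sign on it. So $\tilde x$ is a trajectory of $\mathcal S_{H,\eta}$. It is nonconstant, because $|g(\tilde x(t_0))|<\eta$ excludes both equilibria. Thus $\hat\sigma_\eta\le\sigma$.

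If $H<\sigma$, Lemma 1 shows that $\mathcal S_{H,\eta}$ is GAS for small $\eta$, and then $\hat\sigma_\eta\ge H$. Monotonicity in $\eta$ is clear. ∎

**Proof of Proposition 2.** Positivity follows from the openness in Lemma 1. Rational values of $P$, $\lambda$, the radius of $\mathcal B$ and $T$ can be found by search.

Represent a signal by its primitive $Y(t)=\int_0^tu$. These primitives form a compact space for locally uniform convergence, with explicit finite nets. The solution $x_u$ is computable from $Y$. Indeed, let $x,\tilde x$ be the bounded solutions for $u,\tilde u$. Their difference solves a contracting linear equation with forcing $(u-\tilde u)(f_2-f_1)(x)$. Integration by parts gives, for a computable constant $M$ and all $L>0$,

$$|x(t)-\tilde x(t)|\le M\sup_{[t-L,t]}|Y-\tilde Y|+Me^{-\lambda L}.$$

Call a function a *ramp* on $[t_0,t_1]$ if it equals a constant plus $\min(t-t_0,h)$ for some $h\in[0,H]$. Call $Y$ *refuted* if one of the following holds on some interval $[t_0,t_1]$ with rational endpoints:

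- $g(x_u)<0$ and $t_1-t_0\ge T$;
- $g(x_u)<0$ and $Y$ is not a ramp;
- $g(x_u)>0$ and $t-Y(t)$ is not a ramp.

By Definition 2 and (∗), the unrefuted primitives are exactly those of persistent trajectories. Each refutation is an open condition that can be verified from a finite approximation of $Y$. We can therefore enumerate balls whose union is the set of refuted primitives.

By Lemma 1, $\mathcal S_H$ is GAS if and only if these balls cover the space. If they do, finitely many suffice, and a fine enough net certifies it. Running this test for all rational $H$ in parallel gives the algorithm. ∎

**Proof of Lemma 2.** The linear map (3) is a Vandermonde matrix multiplied by invertible diagonal matrices. For $0\le j\le d$, partial fractions give

$$\frac{t^j}{\chi(t)}=\sum_{i=0}^d\frac{2^{-ij}}{\chi'(2^{-i})\,(t-2^{-i})}.$$

Taking $t=\rho$ gives $b_j(p)=1$. Multiplying by $t$ and letting $t\to\infty$ shows that the polynomial $\Lambda(t)=\sum_i t^i/\chi'(2^{-i})$ vanishes at $2^{-j}$ for $0\le j<d$. Thus $b(\mathbf 1)=0$.

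The kernel of $(x_0,\dots,x_d)\mapsto b$ is therefore spanned by $(1,\dots,1)$, so $b$ is bijective on $\{x_0=1\}$. This proves (1). Item (2) is immediate from (3).

Let $c_j$ be the derivative of $b_j$ along $f_1$ at $p$. Then $c(p)=(c_1,\dots,c_d)$ and, by (2), $\rho\, c(p')=(c_0,\dots,c_{d-1})$. Using $(\rho-2^{-i})p_i=(\rho-1)2^{-i}$, we find

$$c_{j+1}-c_j=\chi(\rho)\,\rho^{-j-1}\,2^{-j}\Lambda'(2^{-j}),\qquad 0\le j<d .$$

This is nonzero, because $\Lambda$ has degree $d$ and $d$ distinct roots. As $c(z)$ is affine in $z$, the first part of (3) follows.

For $d=4$, the numbers $2^{-j}\Lambda'(2^{-j})$ are proportional to $448,-32,8,-7$. The differences $c_{j+1}-c_j$ thus alternate in sign and decrease in modulus. Hence $c_0<c_2<c_4<c_3<c_1$, or the reverse order holds. This proves the second part.

Points $y$ of $[p,\mathbf 1]$ satisfy $(\rho-2^{-i})y_i=A+B2^{-i}$ for $0\le i\le d$, with $A+B=\rho-1$. The point $p'$ is the one with $B=0$. Under the hypothesis of (4),

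$$A\theta^i+B(\theta/2)^i=A'+B'2^{-i},\qquad i=0,\dots,3,$$

where $A'+B'=\rho-1$ and $0^0=1$. Up to four geometric sequences with distinct ratios are independent on these indices. If $\theta\ne1/2$, neither $\theta$ nor $\theta/2$ belongs to $\{1,1/2\}$, so $A'=B'=0$, which is impossible. If $\theta=1/2$, then $B=0$. ∎

**Proof of Lemma 3.** The proof has three parts. Take $r>0$ such that the closed balls $B(z,r)$, $z\in F$, are disjoint and avoid $0$ and $\mathbf 1$.

*Local rigidity.* Consider a solution of (1) that stays in one ball $B(z,r)$ on $[t_0,t_1]$, with both endpoints in $C$. Write

$$b(x(t_0))=\mu(\mathbf 1+\varepsilon\omega),\qquad b(x(t_1))=\mu'(\mathbf 1+\varepsilon\omega'),\qquad\omega,\omega'\in\Omega.$$

We claim that $u=1$ almost everywhere and $\omega=\omega'$, provided that $\varepsilon\le r$ and $r$ is small.

Let $E(t)=\exp\int_{t_0}^tu$. Since $\dot b=-ub+(1-u)c(x)$, we have

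$$E(t_1)b(x(t_1))-b(x(t_0))=\int_{t_0}^{t_1}E\,(1-u)\,c(x)\,dt .$$

Put $\tau=\int_{t_0}^{t_1} E(1-u)\,dt$ and $a=E(t_1)\mu'-\mu$. The identity becomes

$$\mu\varepsilon(\omega'-\omega)=\tau c(z)-a\mathbf 1+e,\qquad|e|\le Mr(\tau+|a|),$$

where $M$ depends only on $d$ and $\rho$. By transversality, the left side has norm at most $K|e|$. Therefore

$$|\tau c(z)-a\mathbf 1|\le(K+1)Mr(\tau+|a|).$$

The vectors $c(z)$ and $\mathbf 1$ are independent. Taking $r$ to be a small constant multiple of $1/(K+1)$ thus forces $\tau=a=0$. Then $e=0$, and $\omega=\omega'$ because $\mu\ne0$. This proves the claim. The case $t_0=t_1$ shows that a point of $C$ in these balls determines its $\omega$.

*Excursions.* By Lemma 2(4) and compactness, there is $\delta\in(0,r)$ with the following property. If $y$ is within $\delta$ of $[p,\mathbf 1]$, $\theta\in(0,1]$, and $D(\theta)y$ is within $\delta$ of $F$, then one of two cases holds:

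- (i) the mode 1 arc from $y$ to $D(\theta)y$ lies in one ball $B(z,r)$;
- (ii) $D(\theta)y\in B(p,r)$, and the mode 1 arc joining $y$ and $D(2\theta)y$ lies in $B(p',r)$.

Choose $\varepsilon_0\le r$ so that (4) is well defined and $W$ is within $\delta$ of $p$. Then $0,\mathbf 1\notin Z$. For $F=\{p,p'\}$, the property defining $\delta$ is a first-order sentence over the reals with rational coefficients. It is therefore decidable, and $\delta$ and $\varepsilon_0$ can be computed from $K$.

Consider an excursion of a trajectory from $Z$ back to $Z$. By Definition 2, it follows mode 2 up to a point $y$, and then mode 1 up to $D(\theta)y\in Z$. The point $y$ lies in $C$ and is within $\delta$ of $[p,\mathbf 1]$.

In case (i), local rigidity gives $\theta=1$. In case (ii), $D(\theta)y\in W\subset DC$, so $D(2\theta)y\in C$, and local rigidity gives $\theta=1/2$. Thus an excursion either uses only mode 2, or ends with a *return*: a mode 1 arc of duration exactly $\ln2$ that arrives in $W$.

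*Persistent trajectories.* Around any time at which $x\in Z$, the trajectory stays in one ball for a short closed interval. Apply local rigidity between the first and last contacts with $Z$ in that interval. This shows that $u=1$ at almost every time of contact. Hence, after any contact, a persistent trajectory is in mode 2 except during its returns.

There are infinitely many returns, since otherwise $x$ would tend to $\mathbf 1\notin Z$. Let $x^0,x^1,\dots\in W$ be their successive endpoints, with associated words $\omega^k\in\Omega^+$. Mode 2 takes $x^k$ to $D^{-1}x^{k+1}$. By Lemma 2(2), $b(x^k)$ is therefore proportional to $(b_0,\dots,b_{d-1})(x^{k+1})$.

By the uniqueness noted above, the last $d$ entries of $\omega^k$ are the first $d$ entries of $\omega^{k+1}$. These words thus merge into an admissible sequence satisfying (4). ∎

**Proof of Lemma 4.** A coordinate in $[0,1]$ can serve as a stack over the alphabet $\{0,\dots,N-1\}$. Pushing $i$ is the map $v\mapsto(v+2i)/(2N-1)$, and popping $i$ is its inverse. The images of the pushes are disjoint, so at most one pop keeps the coordinate in $[0,1]$.

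A Turing machine thus gives an automaton of dimension 2. Its vertices hold the state and the scanned symbol, and its stacks hold the two halves of the tape. Infinite runs correspond to nonhalting computations from arbitrary bi-infinite tapes; cells that a run never reads can be filled arbitrarily.

Hooper [16] proved that it is undecidable whether a machine has such a computation. By compactness, an automaton without infinite runs has runs of bounded length, which linear programming can certify. Hence the automata with an infinite run are not computably enumerable.

*The program.* Fix a deterministic universal program $U$ with two stacks and one write-only register $v_1$. Its instructions are the stack operations, the maps $v_1\mapsto(v_1+i)/2$ for $i=0,1$, a visit to an output vertex, and halting. It never looks below the bottom markers of its stacks.

View $U$ as a cube automaton of dimension 3, and call its edges *steps*. From each vertex, add a *restart* edge to the initial vertex. This edge pushes fresh bottom markers and the input word, which is a single affine map. Only this map depends on the input.

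A restart is possible from every configuration. After it, exactly one step is possible at each moment until $U$ halts. These steps do not depend on the configuration before the restart.

*The scheduler.* We use the following result [17]. There is a Turing machine, SMART, with symbols $0,1,2$ and no halting configuration, such that every forward orbit is dense in the space of all states and bi-infinite tapes, indexed from the head.

Combine the two stacks of SMART with the three coordinates of $U$. The left stack now holds pairs $(i,e)$, where $i$ is a tape symbol and $e$ is an edge of $U$. The edge is a restart if $i=0$, and a step otherwise.

- When SMART writes $i$ and moves right, $U$ follows an edge $e$ of the corresponding type, and $(i,e)$ is pushed.
- When SMART moves left, it pops a pair $(i,e)$ such that $e$ ends at the current vertex of $U$. Then $U$ follows $e$ backwards, applying $T_e^{-1}$.

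The outputs are those of $U$. This is an automaton of dimension 5 on a fixed graph.

*Every infinite run performs the whole computation.* Fix $k$. Started on a tape of 1's, SMART eventually has the word $01^k$ immediately to the left of its head. The 0 was written during this computation, so all $k+1$ symbols were pushed during it. This finite computation depends on finitely many cells. By density, it therefore occurs in every infinite run.

The operations on $U$ associated with a push and its matching pop cancel. At the end of that finite computation, the configuration of $U$ thus results from a restart followed by $k$ steps. Consequently, every infinite run reaches every stage of the computation of $U$, and no infinite run exists if $U$ halts. The words $01^k$ also show that the left stack takes infinitely many values.

*Some infinite run does nothing else.* Suppose that $U$ does not halt. Apply $k+1$ restarts to any configuration, record them on the left stack, and fill the right stack with an infinite word. SMART can then be followed for $k$ moves. Throughout, the configuration of $U$ results from a restart followed by steps.

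By compactness, these finite runs have a limit that is an infinite run. Its costs are bounded by the supremum of the costs that $U$ can produce after a restart. In particular, an infinite run exists exactly when $U$ does not halt, which proves (1).

For (2), let $\gamma_k\uparrow\gamma$ be a computable sequence of positive rationals. Choose an input on which $U$ does the following, for all large $k$ in turn. It computes $j_k=\lfloor2^k\gamma_k\rfloor-1$, writes the $k$ binary digits of $j_k$ to the register, least significant first, and visits the output vertex.

Whatever the previous value $v_1\in[0,1]$, the register then holds

$$(v_1+j_k)/2^k\in[\gamma_k-2^{1-k},\gamma_k].$$

The two preceding parts now give (2). ∎

**Proof of Lemma 5.** Given a run with edges $e_k$, assign to position $j=2k+i$, with $i\in\{0,1\}$, the label $\ell_j=(e_k,\ j\bmod4)$ and the value

$$\beta_j=M(\ell_j)+(-1)^k\kappa\,v^k_{i+1}.$$

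The distinct rationals $M(\ell)\in[0,1]$ and the rational $\kappa\in(0,1)$ are chosen below. Let $\Omega$ consist of the windows $(\beta_j,\dots,\beta_{j+3})$, $0\le j\le3$, of all runs with four edges. It is a finite union of rational polytopes.

Two windows with the same four labels have a difference $\omega$ satisfying $\omega_3=-\lambda\omega_1$ and $\omega_4=-\lambda'\omega_2$, where $\lambda,\lambda'>0$ depend only on the labels. Suppose that $a\mathbf 1+\tau c(z)$ satisfies these equations with $\tau\neq0$. Then a convex combination of the first and third entries of $c(z)$ equals a convex combination of the other two, contrary to Lemma 2(3). So $\tau=0$, and then $a=0$. This subspace of differences therefore meets $\Pi_z$ only at $0$.

Consider now two different quadruples of labels. The difference of their $M$-vectors is linear in $M$. A label occurs at most once in each quadruple. Hence some $M(\ell)$ has a coefficient vector that is nonzero and has at least two zero entries. Such a vector is not in $\Pi_z$, since the entries of $c(z)$ are distinct.

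Choosing $M$ outside finitely many proper subspaces thus places all these differences outside $\Pi_p\cup\Pi_{p'}$. For small $\kappa$, the differences of the windows stay at a positive distance from both planes. Together with the previous case, this gives transversality. All the constants are computable by rational linear algebra.

Take $\kappa$ also so small that each value $\beta_j$ determines its label, and hence its coordinate of $v^k$. An infinite run gives an admissible sequence. Conversely, in an admissible sequence, the windows starting at even labels describe successive edges and configurations, and they agree on their overlaps. They therefore form an infinite run. ∎

**Proof of Lemma 6.** Choose two consecutive edges $s_{-1}\to s_0\to s_1$, with maps $T,T'$, and an offset $o\in\{0,\dots,72\}$. Consider positions $o+1,\dots,o+90$ of the formal word

$$B_{-1}\,0^{54}\,B_0\,0^{54}\,B_1 .$$

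Here $B_k$ has the form (5) for $(s_k,v^k)$, with $v^{-1}=T^{-1}(v^0)$ and $v^1=T'(v^0)$. The window contains all of $B_0$, hence the entries of $v^0$, and it meets at most one other block.

Each visible entry is prescribed as an affine function of $v^0$, or has its square prescribed by (5). Let $\Omega$ be the union, over all choices, of the sets of real solutions of these equations.

If an entry of $B_k$ other than $w,\tilde w$ is visible, then all of $w$ or all of $\tilde w$ is visible, which forces $v^k\in[0,1]^5$. Also, real entries $w_i,\tilde w_i$ have modulus at most $1/2$. Thus $\Omega$ is compact, with spikes in $[5,6]$ and all other entries in $[-1,1]$.

(1) Encodings of runs are admissible by construction. Conversely, every window of an admissible sequence contains a spike. A window whose seventh entry is a spike has offset $0$ or $72$. It therefore consists of blocks for two successive configurations, separated by 54 zeros. Moving forward by 72 positions and repeating gives an infinite run.

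(2) Superpose two words of $\Omega$, either aligned or shifted by one position. They have at least 89 common positions. Their blocks cover at most four intervals, of total length at most 72. At least 17 positions remain, in at most five intervals. So both words vanish at two consecutive positions.

Consequently, differences of words of $\Omega$ lie in the finitely many subspaces $\{\omega_j=\omega_{j+1}=0\}$. Each of these meets $\Pi_z$ only at $0$, which gives a constant $K$ independent of the automaton.

(3) Fix a choice of edges and offset. For $y\in\mathbb R^{90}$, let $\mu$ be the entry of $y$ at a fixed padding position, and put $\omega=(y-\mu\mathbf 1)/\varepsilon$. Homogenize the equations for $\omega$ with the variable $\mu$. The solutions with $\mu\ne0$ are exactly the nonzero multiples of the corresponding vectors of $\mathbf 1+\varepsilon\Omega$.

If $\mu=0$, the equations of $B_0$ read $w_i^2=-(v_i^0)^2$. They force $v^0=0$, and then $y=0$.

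Let $Q$ be the product, over all choices, of the sums of squares of these equations. Its zero set is $\{0\}\cup\mathbb R(\mathbf 1+\varepsilon\Omega)$, which gives the formula for $C$.

If $Q$ vanishes at both $(b_0,\dots,b_{d-1})$ and $b$, then the two scale factors agree, by the common zero found in (2). They are nonzero by Lemma 2(1). This gives the formula for $W$. ∎

**Proof of Lemma 7.** Introduce a coordinate $\xi_k$ for each multi-index $k\in\mathbb N^d$ with $1\le|k|\le N$, and put $\xi_0=1$. With $\mathbf e_i$ the unit multi-indices, define the modes

$$\dot\xi_k=-\Big(\sum_i ik_i\Big)\xi_k,\qquad\qquad\dot\xi_k=-|k|\,\xi_k+\sum_ik_i\,\xi_{k-\mathbf e_i}.$$

These are the equations satisfied by the monomials of $x$ under (2). Replacing each monomial of $g$ by the corresponding $\xi_k$ gives an affine guard, which is negative at the equilibrium $0$ of the first mode.

Multiplying each $\xi_k$ by $\theta^{|k|}$ multiplies the off-diagonal coefficients by $\theta$. It leaves the diagonal coefficients, which are at most $-1$, unchanged. For small $\theta>0$, both matrices then have a negative definite symmetric part. So $\mathcal S'$ is contractive.

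For any signal $u$, the monomials of $x_u$ form a bounded solution of the new system. By Lemma 1, this is its only bounded solution. The two guards take the same values along these solutions. Hence $u$ defines a persistent trajectory, or a closed orbit, of $\mathcal S'_H$ if and only if it does so for $\mathcal S_H$. ∎
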